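# Deterministic Quasi-Polynomial-Time Algorithms for Influence Maximization under Weighted Cascade

Claude

*Autonomous unpublished manuscript*

**Abstract.** Influence maximization (IM) looks for $k$ seed nodes with the largest expected spread in an $n$-node network. Its approximation algorithms estimate spreads by random sampling, so their guarantees can fail. This paper removes the randomness for every independent cascade network in which the probabilities entering each node sum to at most one. The class contains the weighted cascade model on arbitrary directed graphs, with no bound on degrees or cascade depth. For these networks, a deterministic algorithm with running time $2^{\mathrm{polylog}(n/\varepsilon)}$ builds one list of node sets that estimates the spread of every seed set within a factor $1\pm\varepsilon$. This gives deterministic quasi-polynomial-time $(1-1/e)$-approximations for non-adaptive and fully adaptive IM. The results extend to all networks whose discounted total walk weight is quasi-polynomial, including symmetric networks of spectral radius at most one. The main tool is an exact method that generates a reverse reachable set in logarithmically many rounds of a branching process. We also show that raising the in-weight bound to any constant above one makes spread estimation as hard to derandomize as on general networks, a case we leave open.

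## 1 Introduction

An advertiser who gives a product to a few users hopes that their recommendations will reach many more. Kempe et al. [1] formalized the choice of these users as the IM problem and showed that greedy selection achieves the ratio $1-1/e$. Golovin and Krause [2] proved the same ratio for *adaptive* IM, where each cascade is observed before the next seed is chosen. Both analyses need expected spreads, which are #P-hard to compute [3]. Algorithms with guarantees therefore estimate them by sampling, usually with *reverse reachable sets (RR-sets)* [4].

Vaswani and Lakshmanan [5] analyzed adaptive IM under the assumption that spreads can be estimated with bounded relative error for every seed set in every residual graph. Huang et al. [6, Section 2.3] pointed out that no known algorithm provides such an estimator, because all available estimates are probabilistic. They developed a theory of randomized greedy policies instead. Its worst-case guarantee holds with probability $1-\delta$ over the policy's coins, provided that there are sufficiently many batches.

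This raises the question of whether the estimator can be built without coins. The most relevant case is the *weighted cascade* model [1], where each edge into $v$ has probability $1/d_{\rm in}(v)$. It is the standard benchmark for IM, and the model used in the experiments of [6]. It is also a critical case: each node of an RR-set has one live incoming edge on average. Long cascades therefore cannot be discarded, and exponentially many paths can matter. To our knowledge, no deterministic constant-factor approximation with running time $2^{n^{o(1)}}$ was known for this model, even for $k=1$.

**Contribution.** First, we construct the estimator deterministically in quasi-polynomial time for all networks with in-weights at most one (Theorem 1). The running time is governed by one parameter, the *walk mass*, so the theorem also covers other networks at or below criticality.

Second, we obtain deterministic quasi-polynomial-time seed selection on these networks (Theorem 2). The ratio is $1-1/e$ for non-adaptive and for fully adaptive IM. For batches of size $b$ it is $1-e^{-\rho_b}$, where $\rho_b=1-(1-1/b)^b$. There is no failure probability and no condition on the number of batches.

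Third, we show that the bound of one is a real boundary. An estimator for in-weights at most $\lambda$, for any fixed $\lambda>1$, would give an estimator for all networks (Theorem 3).

The main idea is to explore an RR-set with a branching process that ignores collisions, keep the part of the process that no collision has affected, and start again from its boundary. Every boundary node holds at least two particles but restarts with only one. We turn this observation into a potential that shrinks by a constant factor in each round. A round can be simulated by a constant-depth circuit, so polylogarithmically many random bits suffice for it.

These are complexity results. The algorithms are not polynomial-time and are not meant to compete with sampling in practice.

## 2 Preliminaries

### 2.1 IM and Realization

A network is a simple directed graph $G=(V,E)$ with $n\ge2$ nodes, $m$ edges, and a rational probability $p(u,v)$ on each edge. Let $L$ be its encoding length. In the *independent cascade (IC)* model, a *realization* $\phi$ makes each edge live independently with its probability. A seed set $S$ activates the nodes that it reaches along live edges. The expected number of activated nodes is its *spread* $\sigma_G(S)$. The *in-weight* of $v$ is $\sum_u p(u,v)$.

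The RR-set of $v$ consists of the nodes that reach $v$ in $\phi$. Thus $S$ activates $v$ exactly when it meets this set. For a multiset $\mathcal R$ of node sets, $F_{\mathcal R}(S)$ denotes the fraction of its members that meet $S$.

### 2.2 Adaptive IM

A policy selects $k=rb\le n$ seeds in $r$ batches of size $b$. After each batch it observes the activated nodes and the states of their outgoing edges. The nodes that are still inactive before batch $i$ induce the *residual graph* $G_i$. Let $\mathrm{OPT}_{k,b}$ be the largest expected spread of such a policy. Let $\mathrm{OPT}_b(G_i)$ be the largest spread of at most $b$ seeds in $G_i$. The case $r=1$ is non-adaptive IM, and the case $b=1$ is fully adaptive IM.

### 2.3 Walk Mass

Since RR-sets are explored backwards, we call the reverse of an edge an *arc* and give it the same probability. A *walk* $Q=(v_0,\dots,v_\ell)$ follows arcs and may repeat nodes. Its length is $|Q|=\ell\ge0$. Its weight $p(Q)$ is the product of the probabilities of its arcs, counted with repetition.

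**Definition 1 (Walk Mass).** Let $\beta=1-\frac1{4n}$. The walk mass of $G$ is
$$\Gamma(G)=\sum_Q p(Q)\,\beta^{|Q|}=\sum_{\ell\ge0}\beta^\ell\,\mathbf 1^{\top}P^\ell\mathbf 1,$$
where $P$ is the matrix of edge probabilities.

We have $\beta^n\ge3/4$ and $\Gamma(G)\ge n$. Deleting nodes does not increase the walk mass. When it is finite, it can be computed by solving a linear system.

Each of the following conditions gives $\mathbf 1^\top P^\ell\mathbf 1\le n$ for all $\ell$, and hence $\Gamma(G)\le4n^2$:

- All in-weights are at most one, as in weighted cascade.
- The probabilities leaving each node sum to at most one.
- $\|P\|_2\le1$. For symmetric $P$, this means that the spectral radius is at most one, which is the spectral epidemic threshold [7].

| Notation | Description |
|---|---|
| $\Gamma$ | an integer upper bound on $\Gamma(G)$ |
| $s=(W,U)$ | a state, with expanded nodes $W$ and reached nodes $U$ |
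| $C(s,\phi)$ | the completion of state $s$ in realization $\phi$ |
| $\Psi(s)$ | the potential of state $s$ |
| $X$ | the coins used in one round |

### 2.4 Existing Solutions

Exact evaluation remains #P-hard when in-weights are at most one. To see this, give every edge of an arbitrary graph the same probability $p\le1/n$. Attaching a pendant node to $v$ increases the spread of $u$ by $p\Pr[u\text{ reaches }v]$. Interpolating in $p$ then recovers two-terminal reliability at $p=1/2$, which is #P-hard [8].

If only paths of polylogarithmic length matter, activation is a DNF formula of quasi-polynomial size, and deterministic approximate counting applies [9, 10]. This covers in-weights bounded away from one. At in-weight one, the relevant paths can have polynomial length, and the formula can have exponentially many terms.

## 3 Our Solution

The main result is the following.

**Theorem 1.** *There are an absolute constant $c$ and a deterministic algorithm with the following property. Given an IC network $G$ with $\Gamma(G)\le\Gamma<\infty$ and a number $\varepsilon\in(0,1/2]$, it runs in time*
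$$L^{O(1)}\cdot2^{O(\log^c(\Gamma/\varepsilon))}$$
*and outputs multisets $\mathcal R_v$ of node sets, one for each $v\in V$ and all of the same size, such that*
$$\big|F_{\mathcal R_v}(S)-\Pr[S\text{ activates }v]\big|\le\varepsilon/n\qquad\text{for all }S\subseteq V,\ v\in V.$$
*Their union $\mathcal R$ satisfies*
$$(1-\varepsilon)\,\sigma_G(S)\le nF_{\mathcal R}(S)\le(1+\varepsilon)\,\sigma_G(S)\qquad\text{for all }S\subseteq V.$$

For in-weights at most one we may take $\Gamma=4n^2$, both in $G$ and in all its residual graphs.

This section describes a randomized method that generates an RR-set in few rounds. Section 4 derandomizes it and proves Theorem 1.

### 3.1 Notations and Definitions

**Definition 2 (State).** A state is a pair $s=(W,U)$ with $W\subseteq U\subseteq V$. Its *frontier* is $U\setminus W$. Its *completion* $C(s,\phi)$ is the set of nodes reachable from $U$, including $U$ itself, along live arcs of $\phi$ whose tails lie outside $W$.

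The completion of $(\emptyset,\{v\})$ is the RR-set of $v$. If the frontier is empty, the completion is $U$.

**Definition 3 (Potential).** For a node $u$ and a set $U$, let $\psi_U(u)$ be the sum of $p(Q)\beta^{|Q|}$ over the walks that start at $u$ and avoid $U$ after their start. The potential of $s=(W,U)$ is
$$\Psi(s)=\sum_{u\in U\setminus W}\psi_U(u).$$

We call the walks counted in $\Psi(s)$ *admissible* for $s$. They start in the frontier and then avoid $U$. Counting the walks of length zero gives
$$|U\setminus W|\le\Psi(s)\le\Gamma.\tag{1}$$

### 3.2 Exploration in Rounds

Fix a state $s=(W,U)$. Give each admissible walk $q$ with $1\le|q|\le n$ its own independent coin $X_q$. The coin equals $1$ with the probability of the last arc of $q$. Different walks have different coins even when they end in the same arc.

An admissible walk of length at most $n$ is a *particle* if the coins of all its prefixes of positive length, including itself, equal $1$. A particle *sits at* its last node, and its *generation* is its length. Its proper prefixes are its *ancestors*. The particles form a branching process with one root at each frontier node. A walk $q$ of this kind is a particle with probability $p(q)$, so
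$$\mathbb E[\text{number of particles}]\le\Gamma/\beta^n\le4\Gamma/3.\tag{2}$$

**Definition 4.** A particle is

- *first* if every other particle at its node has a strictly larger generation;
- *clean* if all its ancestors are first;
- *active* if it is both clean and first.

> **Algorithm 1: Round$(W,U)$**
> 1. Generate the particles.
> 2. Let $U'$ be $U$ together with the nodes that hold a clean particle.
> 3. Let $W'$ be $W$ together with the nodes that hold an active particle.
> 4. Discard the particles and return $s'=(W',U')$.

Four facts follow from the definitions.

- A node holds at most one first particle.
- Every root is active, so $U\subseteq W'$.
- No descendant of a particle that is not active is clean.
- An active particle visits no node twice. Its generation is therefore at most $n-1$, and the cutoff at generation $n$ removes none of its children.

A particle can lose its status as first to a particle that is not clean. The rule thus stops more exploration than necessary. In exchange, it involves no recursion, which is what Section 4 needs.

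### 3.3 Guarantees of a Round

The first lemma shows that a round introduces no bias.

**Lemma 1.** *Let $s'=\mathrm{Round}(s)$, and let $\phi$ be an independent realization. Then $C(s',\phi)$ and $C(s,\phi)$ have the same distribution.*

*Proof.* We couple the coins with a realization $\tilde\phi$, one generation at a time. The coins of generations up to $\ell$ determine which particles of generation $\ell$ are active. If such a particle sits at $u$, we set the coins of its one-step extensions to the states of the corresponding arcs out of $u$ in $\tilde\phi$. All other coins are drawn independently.

Each node holds at most one active particle, so no arc is read twice. The decision to read an arc is made before its state is seen. Hence the coins have the correct distribution. Moreover, given the coins, the arcs with tails outside $W'$ are unread and keep their original distribution. Therefore $C(s',\tilde\phi)$ is distributed as $C(s',\phi)$.

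It remains to check that $C(s',\tilde\phi)=C(s,\tilde\phi)$. A clean particle is a walk along live arcs of $\tilde\phi$ whose tails lie outside $W$. Thus $U'\subseteq C(s,\tilde\phi)$, which gives $C(s',\tilde\phi)\subseteq C(s,\tilde\phi)$.

Conversely, consider a live arc whose tail lies in $W'\setminus W$. Its head is in $U$ or holds a clean particle, so the head is in $U'$. Thus $C(s',\tilde\phi)$ contains $U$ and is closed under all live arcs with tails outside $W$. It therefore contains $C(s,\tilde\phi)$. ∎

The second lemma is the key step. It shows that the unnecessary stops never prevent progress.

**Lemma 2.** *For every state $s$, the state $s'=\mathrm{Round}(s)$ satisfies $\mathbb E[\Psi(s')]\le\frac23\Psi(s)$.*

*Proof.* Write $W'(X)$ and $U'(X)$ for the output on coins $X$.

*Step 1: monotonicity.* Suppose that $q$ is a particle under $X$ and is not active. Obtain $\tilde X$ from $X$ by setting the coins of some proper extensions of $q$ to $1$. We claim that
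$$U'(\tilde X)\subseteq U'(X).\tag{3}$$
All old particles remain, and all new particles descend from $q$. Adding particles cannot make an old particle first, so it cannot make an old particle clean. In particular, $q$ is still not active, and hence no new particle is clean. This proves (3).

*Step 2: each walk has at most one exit.* For an admissible walk $q$ of length at most $n$, let $X^q$ be $X$ with the coins of $q$ and of all its prefixes set to $1$.

Fix $X$ and an admissible walk $Q=(v_0,\dots,v_\ell)$ of any length. Let $Q_i=(v_0,\dots,v_i)$. Call an index $i\le\min(\ell,n)$ an *exit* of $Q$ if
$$v_i\in U'(X^{Q_i})\setminus W'(X^{Q_i})\qquad\text{and}\qquad v_{i+1},\dots,v_\ell\notin U'(X^{Q_i}).$$
Suppose that $i<j$ are both exits. Under $X^{Q_i}$, the walk $Q_i$ is a particle. It is not active, since $v_i\notin W'(X^{Q_i})$. By (3),
$$v_j\in U'(X^{Q_j})\subseteq U'(X^{Q_i}).$$
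This contradicts the assumption that $i$ is an exit. So there is at most one exit, and
$$\Psi(s)\ \ge\ \sum_{Q\text{ admissible}}p(Q)\beta^{|Q|}\sum_i\Pr[i\text{ is an exit of }Q].\tag{4}$$

*Step 3: counting exits.* Split $Q$ at $i$ into a prefix $q$, with last node $u_q$, and a suffix. Since $U\subseteq U'(X^q)$, every suffix that avoids $U'(X^q)$ after its start gives an admissible walk. Summing over these suffixes, the right side of (4) equals
$$\sum_q p(q)\beta^{|q|}\ \mathbb E\Big[\mathbf 1\{u_q\in U'(X^q)\setminus W'(X^q)\}\ \psi_{U'(X^q)}(u_q)\Big].$$
The walk $q$ is a particle with probability $p(q)$. Conditioned on that event, the coins are distributed as $X^q$. The sum therefore equals
$$\mathbb E\Bigg[\sum_{u\in U'\setminus W'}\psi_{U'}(u)\sum_{\text{particles }q\text{ at }u}\beta^{|q|}\Bigg].$$
A node of $U'\setminus W'$ holds a clean particle that is not first, so it holds at least two particles. The inner sum is thus at least $2\beta^n\ge3/2$. We conclude that $\Psi(s)\ge\frac32\mathbb E[\Psi(s')]$. ∎

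By (1) and Lemma 2, the frontier is nonempty after $J$ rounds with probability at most $(2/3)^J\Gamma$.

## 4 Deterministic Instantiation

We now replace each random round by a short list of outcomes, and then use the resulting RR-sets for seed selection. Fix $\eta\in(0,1/2)$, and let $N$ be the least power of two with
$$N\ge3(n+1)\Gamma/\eta.$$
All circuits below have NOT gates and AND and OR gates of unbounded fan-in.

### 4.1 Simulating a Round in Constant Depth

**Lemma 3.** *For every state $s$ there is a map $g_s$ from strings of $O(N\log^2N)$ bits to states, with the following properties.*

1. *For a uniform string $x$, the state $g_s(x)$ is within total variation distance $2\eta$ of $\mathrm{Round}(s)$.*
2. *For $(W',U')=g_s(x)$, each bit $\mathbf 1\{u\in W'\}$ and $\mathbf 1\{u\in U'\}$ is computed from $x$ by a circuit of absolute constant depth and size $2^{O(\log^3N)}$.*
3. *The state $g_s(x)$ can be computed from $s$ and $x$ in time $L^{O(1)}2^{O(\log^2N)}$.*

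*Proof.* We encode the particles as a binary tree, generate the tree by a Markov chain with few states, and sample the chain by repeated bisection.

*Step 1: a binary tree.* Add a dummy particle of generation $-1$, with arcs of probability one to the frontier nodes. These are its *available* arcs. The available arcs of any other particle are the arcs from its node to $V\setminus U$. At generation $n$, no arcs are available.

The vertices of the tree are called *cells*. A cell of type $(u,\ell,j)$ represents a particle at $u$, of generation $\ell$, that is about to try the $j$-th of its $d$ available arcs.

- If $j=d+1$, the cell is a leaf.
- Otherwise it has a child of type $(u,\ell,j+1)$. With the probability of the $j$-th arc $(u,u')$, it also has a child of type $(u',\ell+1,1)$.

The root is the first cell of the dummy particle. The real particles correspond to the other cells with $j=1$, and this correspondence preserves ancestry.

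By (2), the expected number of cells is at most $(n+1)(4\Gamma/3+1)\le\eta N$. We condition on the tree having at most $N$ cells. By Markov's inequality, this changes its distribution by at most $\eta$.

*Step 2: a Markov chain.* Let $z(\tau,a)$ be the unconditioned probability that a cell of type $\tau$ has a subtree of exactly $a$ cells. Dynamic programming over $a$ computes these numbers exactly for all $a\le N$.

Label each cell with its type and its subtree size. The labeled tree can be generated from the top down. The size of the root is drawn with probability proportional to its $z$-value. A cell labeled $(\tau,a)$ then draws the labels of its children, with sizes summing to $a-1$. The probability of a choice is the probability of those child types, times the product of the children's $z$-values, divided by $z(\tau,a)$. Given these labels, the subtrees are independent.

Generate the cells in preorder with a stack, always visiting the child with the smaller subtree first and breaking ties by a fixed rule. One step pops a label and pushes the labels of its children. Each label waiting below the top was left there when the traversal entered a subtree of at most half its parent's size. The stack therefore holds at most $1+\log_2N$ labels.

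Let $Y_0$ be a start symbol. For $1\le t\le N$, let $Y_t$ be the stack when the $t$-th cell is on top, or the empty stack if there is no such cell. Then $Y_0,\dots,Y_N$ is a Markov chain on at most $K=2^{O(\log^2N)}$ values. Its transition matrix $M$ can be computed explicitly.

*Step 3: bisection.* Draw $Y_N$ from the distribution $M^N(Y_0,\cdot)$. Then process the dyadic subintervals $[a,a+2h]$ of $[0,N]$ from longest to shortest. Draw the midpoint value $Y_{a+h}=y$ with probability
$$\frac{M^h(Y_a,y)\,M^h(y,Y_{a+2h})}{M^{2h}(Y_a,Y_{a+2h})}.$$
By the Markov property, these $N$ draws produce the correct trajectory distribution.

Give each draw its own block of $B=\lceil\log_2(KN/\eta)\rceil$ bits of $x$. Read the block as a number in $[0,1)$, and select the first value whose cumulative probability exceeds it. Only values of positive probability are selected, so every $x$ gives a valid tree. Each draw has total variation error at most $K2^{-B}$, for a total of at most $\eta$.

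Let $g_s(x)$ be the output of Algorithm 1 on the particles of this tree. Property 1 follows. Property 3 follows by exact rational matrix arithmetic.

*Step 4: the circuit.* The value $Y_t$ depends only on the block of $Y_N$ and on the blocks of the dyadic intervals that contain $t$ in their interior. These are $O(\log N)$ blocks. Hence any predicate of two values $Y_t,Y_{t'}$ depends on $O(\log^3N)$ bits and has a DNF formula of size $2^{O(\log^3N)}$.

The following are all predicates of this kind:

- cell $t$ is a particle at node $u$;
- cells $t$ and $t'$ are particles at the same node, and the generation of $t'$ is at most that of $t$;
- cells $t$ and $t'$ are particles, and $t'$ is an ancestor of $t$.

For the last predicate, recall that in preorder $t'$ is an ancestor of $t$ exactly when $t'<t<t'+\mathrm{size}(t')$.

Whether cell $t$ is first is an AND over $t'\ne t$ of such predicates. Whether it is clean is an AND over $t'$ of the condition "$t'$ is not an ancestor particle of $t$, or $t'$ is first". Membership in $U'$ or $W'$ needs one further OR over $t$. This proves Property 2. ∎

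### 4.2 A Deterministic Round

We use the following published theorem.

**Lemma 4 (Braverman [10]).** *For every depth $d$ there is a constant $c_d$ with the following property. Consider a circuit of depth $d$ and size at most $Z\ge2$. Its acceptance probability under any $\lceil\log_2(Z/\eta)\rceil^{c_d}$-wise independent distribution of unbiased bits is within $\eta$ of its acceptance probability under the uniform distribution.*

A *test* is a DNF formula with at most $N$ terms in the $2n$ membership bits of a state.

**Lemma 5.** *For every state $s$, one can compute a list $\mathcal L(s)$ of $H=2^{\log^{O(1)}N}$ states deterministically in time $L^{O(1)}2^{\log^{O(1)}N}$. The length $H$ does not depend on $s$. Every test $T$ satisfies*
$$\Big|\frac1H\sum_{s'\in\mathcal L(s)}T(s')-\mathbb E\big[T(\mathrm{Round}(s))\big]\Big|\le3\eta.$$

*Proof.* By Lemma 3, $T\circ g_s$ has constant depth and size $2^{O(\log^3N)}$. By Lemma 4, any $\kappa$-wise independent distribution changes its expectation by at most $\eta$, for some $\kappa=\log^{O(1)}N$.

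Choose a field of characteristic two and size $N^{O(1)}$ with a distinct element for each input bit of $g_s$. Evaluate every polynomial of degree below $\kappa$ at these elements, and keep one fixed bit of each value. This gives a $\kappa$-wise independent multiset of $N^{O(\kappa)}$ strings. All parameters can be chosen from $N$ alone.

Let $\mathcal L(s)$ consist of the images of these strings under $g_s$. Adding the error $2\eta$ from Lemma 3 completes the proof. ∎

### 4.3 Deterministic RR-Sets

> **Algorithm 2: DetRR$(G,\Gamma,\varepsilon)$**
> 1. Set $\delta=\varepsilon/n$, $J=\lceil\log_{3/2}(2\Gamma/\delta)\rceil$ and $\eta=\delta/(8J+18\Gamma)$.
> 2. For each $v\in V$:
>    - Start with the list that contains only the state $(\emptyset,\{v\})$.
>    - Repeat $J$ times: replace every state $s$ in the list by the $H$ states of $\mathcal L(s)$.
>    - Let $\mathcal R_v$ consist of the sets $U$ of the $H^J$ final states.

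*Proof of Theorem 1.* Fix $v$ and $S$. Let $s_0=(\emptyset,\{v\})$, and let $s_{j+1}$ be a uniformly random member of $\mathcal L(s_j)$. Then $s_J=(W_J,U_J)$ is uniform over the final list, so
$$F_{\mathcal R_v}(S)=\Pr[U_J\cap S\neq\emptyset].$$
Define $h(s)=\Pr_\phi[C(s,\phi)\cap S\ne\emptyset]$. The probability to be estimated is $h(s_0)$.

*Each round nearly preserves $h$.* Fix $\phi$. The completion of $(W,U)$ meets $S$ exactly when some live simple path of arcs $(v_0,\dots,v_\ell)$ has
$$v_\ell\in S,\qquad v_0\in U,\qquad v_0,\dots,v_{\ell-1}\notin W.$$
As a function of the state, this is a DNF formula with at most one term for each live simple path. The expected number of live simple paths is at most $\Gamma/\beta^n\le\eta N$. So the formula is a test, except with probability at most $\eta$ over $\phi$.

Apply Lemma 5 to each such test and average over $\phi$. The mean of $h$ over $\mathcal L(s)$ is then within $4\eta$ of $\mathbb E[h(\mathrm{Round}(s))]$. By Lemma 1, the latter equals $h(s)$. This holds for every state $s$, and therefore
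$$\big|\mathbb E[h(s_J)]-h(s_0)\big|\le4\eta J.\tag{5}$$

*The frontier disappears.* For a fixed walk, admissibility is a conjunction of membership bits and their negations, so it is a test. Thus $\Psi$ is a nonnegative combination of tests with total weight at most $\Gamma$. Lemmas 2 and 5 give
$$\mathbb E[\Psi(s_{j+1})]\le\tfrac23\,\mathbb E[\Psi(s_j)]+3\eta\Gamma.$$
Together with (1), this yields
$$\Pr[U_J\ne W_J]\le\mathbb E[\Psi(s_J)]\le(2/3)^J\Gamma+9\eta\Gamma.\tag{6}$$

*Accuracy.* When $U_J=W_J$, we have $h(s_J)=\mathbf 1\{U_J\cap S\ne\emptyset\}$. By (5) and (6),
$$\big|F_{\mathcal R_v}(S)-h(s_0)\big|\le(2/3)^J\Gamma+(4J+9\Gamma)\eta\le\delta.$$
The lists do not depend on $S$, so this holds for all $S$ at once. Summing over $v$ gives $|nF_{\mathcal R}(S)-\sigma_G(S)|\le\varepsilon$. The relative bound follows because $\sigma_G(S)\ge1$ for nonempty $S$, and both quantities vanish for $S=\emptyset$.

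*Running time.* Since $\Gamma\ge n$, both $J$ and $\log N$ are $O(\log(\Gamma/\varepsilon))$. The algorithm applies Lemma 5 at most $nJH^J$ times, which gives the stated bound. ∎

### 4.4 AdaptGreedy Instantiated with DetRR

We use the AdaptGreedy framework of Huang et al. [6]. Before batch $i$, run DetRR on $G_i$ with $\varepsilon=1/(24k)$. Then choose $b$ seeds by greedy maximum coverage on $\mathcal R$, breaking ties in a fixed order. If at most $b$ nodes remain, choose all of them.

**Theorem 2.** *On every IC network with $\Gamma(G)\le\Gamma<\infty$, this policy is deterministic and runs in total time $L^{O(1)}2^{O(\log^c\Gamma)}$. Its expected spread is at least*

1. *$(1-e^{-\rho_b})\,\mathrm{OPT}_{k,b}$ for every batch size $b$;*
2. *$(1-1/e)\,\mathrm{OPT}_{k,b}$ when $b=1$ or $b=k$.*

*For networks with in-weights at most one, the running time is quasi-polynomial.*

*Proof.* Every residual graph has walk mass at most $\Gamma$, so the running time follows from Theorem 1.

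The rest is the standard greedy analysis [2, 6]. Greedy maximum coverage has ratio $\rho_b$ [11]. By Theorem 1, the batch $S_i$ therefore satisfies
$$\sigma_{G_i}(S_i)\ge\alpha\,\mathrm{OPT}_b(G_i),\qquad\alpha=\rho_b(1-2\varepsilon),$$
in every residual graph.

Let $a_i$ be the expected number of activated nodes after $i$ batches. Suppose that after batch $i-1$ we run an optimal policy from its beginning. Before each of its $r$ batches, the inactive nodes induce a subgraph of $G_i$ whose edges are unobserved. Each of these batches thus adds at most $\mathrm{OPT}_b(G_i)$ nodes in conditional expectation. Hence
$$\mathrm{OPT}_{k,b}\le a_{i-1}+r\,\mathbb E[\mathrm{OPT}_b(G_i)]\le a_{i-1}+\frac r\alpha\,(a_i-a_{i-1}).$$
It follows that $a_r\ge\big(1-(1-\alpha/r)^r\big)\mathrm{OPT}_{k,b}$.

Since $\alpha\ge1/2$ and $2\varepsilon\le1/(8r)$,
$$r\ln(1-\alpha/r)\le-\alpha-\frac{\alpha^2}{2r}\le-\rho_b+2\varepsilon-\frac1{8r}\le-\rho_b.$$
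This proves the first claim. It also covers $b=1$, where $\rho_1=1$.

For $b=k$, the ratio is $\alpha$. We have
$$(1-1/k)^k\le e^{-1-1/(2k)}\le\frac1e-\frac1{4ek}.$$
Therefore $\alpha\ge1-\frac1e+\frac1{4ek}-\frac1{12k}\ge1-\frac1e$. ∎

## 5 In-Weights above One

The next theorem shows that the in-weight bound cannot be raised to a larger constant without solving the general estimation problem.

**Theorem 3.** *Fix $\lambda>1$. Estimating $\sigma_G(S)$ within a factor $1\pm\varepsilon$ on arbitrary IC networks reduces to the same problem on networks with in-weights at most $\lambda$. The reduction is deterministic, takes time polynomial in $L$ and $1/\varepsilon$, and asks only for inverse-polynomial accuracy.*

*Proof.* We may assume that $S\neq\emptyset$ and $m\ge1$. Fix a rational $\gamma$ with $0<\gamma\le\min(\lambda-1,1/2)$. Set
$$\zeta=\frac{\varepsilon}{4nm},\qquad t=\Big\lceil\gamma^{-1}\ln\frac2\zeta\Big\rceil.$$
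For each edge $(u,v)$, binary search finds a rational $q_{uv}\in[0,\gamma]$ with
$$\big|1-(1-q_{uv})^t-p(u,v)\big|\le\zeta.$$

For a node $v$ with $d\ge1$ incoming edges, remove those edges. Add a directed path of $td$ new nodes that leads into $v$, with probability one on all its edges. For each removed edge $(u,v)$, add edges of probability $q_{uv}$ from $u$ to $t$ of the new nodes, so that each new node receives exactly one such edge.

All in-weights are now at most $1+\gamma$. The gadget simulates each original edge independently, with error at most $\zeta$. The activation probability of each original node therefore changes by at most $m\zeta$.

Let $n'$ be the new number of nodes. The activation probability of $v$ is the increase in spread caused by attaching a pendant node to $v$ with probability one. Two estimates with relative error $\varepsilon/(8n(n'+1))$ give this probability within $\varepsilon/(4n)$. Summing over the original nodes gives $\sigma_G(S)$ within $nm\zeta+\varepsilon/4=\varepsilon/2$. This suffices because $\sigma_G(S)\ge1$. ∎

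## 6 Related Work

### 6.1 Influence Maximization

Borgs et al. [4] introduced RR-sets. Seddighin [12] and Zhang [13] recently obtained nearly linear running time for every budget. These algorithms handle all IC networks and are much faster than ours, but they are randomized, as are the adaptive policies of [6]. Exact deterministic evaluation is possible on graphs of bounded treewidth [14]. Theorem 1 instead restricts the probabilities and allows any graph.

### 6.2 Network Reliability

The probability that one node activates another is the two-terminal reliability. Feng, Fu and Guo [15] give a randomized approximation scheme for it. Karger [16] gives a deterministic scheme for all-terminal unreliability in sufficiently reliable undirected graphs. Theorem 1 provides a deterministic additive approximation of directed two-terminal reliability, in time quasi-polynomial in the walk mass and the inverse error.

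### 6.3 Techniques

Comparing a percolation cluster with a branching process is classical. Forcing the coins along one walk, as in Lemma 2, is the usual spine technique [17]. Visiting the smaller subtree first is a standard way to save stack space. Sampling a Markov trajectory by bisection goes back to Lévy's construction of Brownian motion, and related methods are used for parallel and local sampling of walks [18, 19]. Viola [20] studies sampling by shallow circuits. The pseudorandomness is Braverman's [10].

The new ingredients are the stopping rule of Algorithm 1, the contraction in Lemma 2, and their use to derandomize an RR-set one round at a time.

## 7 Conclusion and Future Work

Under weighted cascade, and more generally whenever the walk mass is quasi-polynomial, randomness is not needed to estimate influence in quasi-polynomial time. On these networks, the estimator assumed in [5] exists, and the greedy guarantees for adaptive and non-adaptive IM hold with certainty.

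Two questions remain open. The first is whether polynomial time is possible at in-weight one. The second is whether quasi-polynomial time is possible on all IC networks. By Theorem 3, the second question is equivalent to the case of in-weights at most $1.01$.
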